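# Mixed-Effect Thompson Sampling with Exponentially Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-effect Thompson sampling (meTS) draws one random parameter for every action in every round. Its motivating examples have exponentially many actions. We ask when its decision can be generated without enumerating them. For combinatorial actions whose components come in interchangeable variants, we prove that running meTS is polynomial-time equivalent to sampling an action subject to one exact linear equation. As a consequence, meTS can be NP-hard when both linear optimization and softmax sampling are easy. We then treat two of the original examples, without variants. On ordered slates of $M$ out of $L$ items, a round can be simulated to error $\varepsilon$ in time nearly linear in $L$ and polynomial in $M$ and $\log(1/\varepsilon)$. On drug designs with three doses and pairwise dose limits, the first round is already NP-hard for every fixed positive action variance, although it is easy when that variance is zero.

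## 1 INTRODUCTION

In a *contextual bandit*, an agent repeatedly sees a context, chooses one of $K$ actions, and collects a noisy reward. When $K$ is large, the agent must generalize across actions. Aouali, Kveton and Katariya (2023) achieve this with a *mixed-effect model*. Each $d$-dimensional action parameter is a known combination of $L$ shared effects, plus an independent Gaussian deviation of scale $\sigma_0$. Their algorithm meTS samples the effects, then samples all action parameters, and plays the best action. A round costs $O((L^3+K)d^3)$.

The model helps most when $K\gg L$, which is also when the loop over actions becomes infeasible. Two of their examples show this.

**Ad placement:** An action is an ordered slate of $M$ items, and the mixing weights are position biases. The suggested sizes $L\approx10^6$ and $M\approx10$ give $K\approx10^{60}$.

**Drug design:** An action assigns a dose to each of $L$ components. If all admissible combinations are candidates, then $K$ is exponential in $L$.

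When $\sigma_0=0$, the loop can be replaced by one linear optimization. When $\sigma_0>0$, every action has its own noise, and any action may win. We ask what it costs to generate the winner.

We give four answers. **1)** For combinatorial action sets with variants, meTS is equivalent to sampling on a level set of a linear function. **2)** It is therefore NP-hard on some matroids where optimization and softmax sampling take polynomial time. **3)** For ad placement, the cost $K\approx L^M$ can be reduced to $L\cdot\mathrm{poly}(M,\log L)$. **4)** For drug design with pairwise dose limits, no polynomial-time implementation exists unless $\mathsf{NP}=\mathsf{RP}$.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The exponential law with rate $\lambda$ is $\mathrm{Exp}(\lambda)$. Distances between laws are in total variation.

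### 2.1 Mixed-Effect Linear Bandit

Each of the $K$ actions $a$ has known mixing weights $b_a\in\mathbb R^L$. The model is

$$
\begin{aligned}
\Psi_*=(\psi_{*,\ell})_{\ell\in[L]}&\sim\mathcal N(\mu_\Psi,\sigma_\Psi^2I_{Ld}),\\
\theta_{*,a}\mid\Psi_*&\sim\mathcal N\Big(\sum_\ell b_{a,\ell}\psi_{*,\ell},\ \sigma_0^2I_d\Big)\quad\text{independently over }a,\\
Y_t\mid X_t,\theta_{*,A_t}&\sim\mathcal N(X_t^\top\theta_{*,A_t},\sigma^2).
\end{aligned}
$$

In round $t$, meTS draws $\Psi_t$ from the effect posterior, whose mean we denote by $\bar\mu_t$. It then draws each $\theta_{t,a}$ from its posterior given $\Psi_t$, and plays the action with the largest *score* $X_t^\top\theta_{t,a}$. We assume $X_t\ne0$ and, unless stated otherwise, $\sigma_0>0$.

### 2.2 Notion of Implementation

An *$\varepsilon$-implementation* receives the model, a description of the action set, the history, and $X_t$. It returns an action whose law is within $\varepsilon$ of the action of meTS. Using accuracy $\varepsilon/n$ in each round reproduces an entire $n$-round interaction to within $\varepsilon$.

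Our algorithms count real arithmetic, elementary functions, $\Phi^{-1}$, and uniform draws at unit cost. Our hardness results concern randomized Turing machines and use rational inputs of polynomial length.

### 2.3 Combinatorial Action Sets

**Patterns and variants.** A *pattern family* is a nonempty set $\mathcal B\subseteq\{0,1\}^L$ whose members all have $M\ge1$ ones. Its description must allow a polynomial-time membership test. Component $\ell$ comes in $m_\ell\ge1$ variants that share its effect, such as different layouts of one ad. The integers $m_\ell$ are given in binary.

An action in $\mathcal A(\mathcal B,m)$ consists of a pattern $b\in\mathcal B$, which gives its mixing weights, and one variant of each selected component. Thus $m^b=\prod_\ell m_\ell^{b_\ell}$ actions have pattern $b$.

**Slates.** Let $3\le M\le L$ and $w_1\ge\dots\ge w_M\ge0$. A slate is a list $x=(x_1,\dots,x_M)$ of distinct items in $[L]$. Item $x_j$ has mixing weight $w_j$, and items outside the slate have weight zero.

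**Drug designs.** Let $G$ be a graph on $[L]$ whose edges join interacting components. A design is a vector $z\in\{0,1,2\}^L$ with $z_\ell+z_{\ell'}\le2$ on every edge. Its mixing weights are $z/(2L)$, so the total dose is at most one.

### 2.4 Level Sampling

For $c\in\mathbb Z^L$ and $k\in\mathbb Z$, define the *level*

$$\mathcal B(c,k)=\{b\in\mathcal B:c^\top b=k\}.$$

A *level sampler* receives $(\mathcal B,m,c,k,\varepsilon)$. If the level is nonempty, its output is within $\varepsilon$ of the law on $\mathcal B(c,k)$ proportional to $m^b$.

A level sampler is *efficient* if its time is polynomial in the input length, $\|c\|_\infty$, and $1/\varepsilon$. An implementation of meTS is *efficient* if its time is polynomial in the input length, $1/\varepsilon$, and the signal-to-noise ratio

$$\rho=(\|\bar\mu_t\|_2+\sigma_\Psi)/\sigma_0 .$$

## 3 ALGORITHM

### 3.1 Played and Unplayed Actions

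Let $E$ be the set of actions played before round $t$, so $|E|<t$. Only these actions contribute to the effect posterior. Hence $\Psi_t$ and the scores of $E$ can be sampled in time $\mathrm{poly}(L,d,t)$, by Propositions 1 and 2 of Aouali et al. (2023).

Put $v_\ell=X_t^\top\psi_{t,\ell}$ and $s=\sigma_0\|X_t\|_2$. Given $\Psi_t$, the remaining scores are

$$v^\top b_a+s\,g_a,\qquad a\notin E,\tag{1}$$

where the $g_a$ are independent standard normals. We need only their maximum and its location.

Write $g_a=\Phi^{-1}(e^{-\xi_a})$ with independent $\xi_a\sim\mathrm{Exp}(1)$. Among any fixed $N$ actions, the largest noise is then $\Phi^{-1}(e^{-\xi})$ with $\xi\sim\mathrm{Exp}(N)$. Its location is uniform and independent of its value.

### 3.2 Patterns and Variants

We round $v/s$ to a fine grid, which groups the actions into polynomially many levels with equal means. We estimate the size of each level and draw its largest noise. If an unplayed action wins, we sample a uniform unplayed action from the winning level. Appendix B.1 gives the details.

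### 3.3 Slates

For slates we use inequalities in place of exact levels. Relabel the items so that $v_1\ge\dots\ge v_L$, and define

$$S(x)=\sum_jw_jv_{x_j},\qquad x^*=(1,\dots,M),\qquad D(x)=S(x^*)-S(x)\ge0 .$$

Let $T(r)=\{x\notin E:D(x)<r\}$.

> **Algorithm 1: One round of meTS on slates**
>
> 1. Sample $\Psi_t$ and the scores of $E$.
> 2. Set $\tau\gets0$ and $r\gets1+(v_1-v_L)\sum_jw_j$.
> 3. While $T(r)\neq\emptyset$:
>    - Independently draw $x$ uniformly from $T(r)$ and $\xi\sim\mathrm{Exp}(|T(r)|)$.
>    - Set $\tau\gets\tau+\xi$, and give $x$ the score $S(x)+s\,\Phi^{-1}(e^{-\tau})$.
>    - Set $r\gets D(x)$.
> 4. Return the slate with the largest assigned score.

The loop first finds the slate with the largest noise. Only slates with a better mean can beat it, so the search continues among those.

**Proposition 1.** *Algorithm 1 has the same output law as meTS. With probability at least $1-\eta$, its loop runs at most $\lceil\log_2(K/\eta)\rceil$ times.*

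Appendix C proves this and shows how to make the two draws without computing $|T(r)|$.

## 4 ANALYSIS

We state the results, compare meTS with two simpler selection rules, and outline the proofs.

### 4.1 Main Results

**Theorem 1.** *Fix any class of pattern families. Then meTS has an efficient implementation on the action sets $\mathcal A(\mathcal B,m)$ if and only if the class has an efficient level sampler. Both reductions keep $\mathcal B$ fixed. The level sampler needs only the first round of meTS, with $d=1$ and $\sigma_0=1$.*

*Softmax sampling* selects action $a$ with probability proportional to $\exp(v^\top b_a)$. It is the rule obtained by replacing the Gaussian noise in (1) with standard Gumbel noise.

**Corollary 1.** *There is a class of matroid base families with variants on which linear optimization and approximate softmax sampling take polynomial time, while meTS has no efficient implementation unless $\mathsf{NP}=\mathsf{RP}$.*

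The next two results use no variants.

**Theorem 2.** *On slates, for all position biases, variances, contexts and histories, round $t$ of meTS has an $\varepsilon$-implementation that uses*

$$L\cdot\mathrm{poly}\big(M,d,t,\log L,\log(1/\varepsilon)\big)$$

*operations. The bound does not depend on $\rho$.*

**Theorem 3.** *Fix any rational $\sigma_0,\sigma_\Psi>0$, and let $d=1$, $X_1=1$ and $\mu_\Psi=0$. If the first round of meTS on drug designs has a $\frac12$-implementation running in time $\mathrm{poly}(L)$, then $\mathsf{NP}=\mathsf{RP}$. When $\sigma_0=0$, a best sampled design can be found in polynomial time.*

### 4.2 Cost of Action Uncertainty

The three selection rules have different complexities.

| Action set | Linear optimization ($\sigma_0=0$) | Softmax sampling | meTS ($\sigma_0>0$) |
|---|---|---|---|
| Slates with position biases | polynomial | polynomial | polynomial |
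| Matroid bases with variants | polynomial | polynomial | NP-hard |
| Drug designs | polynomial | NP-hard | NP-hard |

Theorem 1 also turns counting algorithms into implementations. For spanning trees, the level sizes are coefficients of a determinant by the matrix-tree theorem, so meTS is efficient.

Now suppose that every position–item pair in a slate has its own effect. Dynamic programming over the items, with the filled positions and the partial sum as its state, samples levels in $2^M$ times polynomial time. So meTS is efficient for $M=O(\log L)$. By Theorem 1, removing the factor $2^M$ for all variant counts is equivalent to sampling weighted bipartite matchings of a prescribed total cost. This includes the bichromatic perfect matching problem studied by Bhatnagar et al. (2008), for which we know no polynomial sampler on arbitrary bipartite graphs.

### 4.3 Sketch of the Proofs

The best of $N$ Gaussian noises is about $\sqrt{2\log N}$, whereas the best of $N$ Gumbel noises is about $\log N$. By adding variants, we make the logarithm of the size of level $j$ almost proportional to $j$. The Gaussian bonus is then almost proportional to $\sqrt j$. This function is strictly concave, so a linear penalty makes any chosen level win. This gives the level sampler in Theorem 1.

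For Theorem 2, we sample from $T(r)$ by rejection from a softmax law. Short paths between slates show that the softmax law can be sampled and that some temperature gives a large acceptance probability. An unbiased estimate of its normalizing constant then produces the exponential variable.

For Theorem 3, we build designs that almost all encode a maximum cut. The other designs are too few to contain a competitive noise.

## 5 RELATED WORK

The model and meTS are due to Aouali et al. (2023), and are revisited by Aouali (2026). We know of no earlier implementation that avoids enumerating the actions, and of no hardness result for meTS. Without action-level deviations, combinatorial Thompson sampling needs only an optimization oracle (Wen et al., 2015). Inner product search gives linear bandit algorithms that are sublinear in $K$ (Yang et al., 2022), but their cost is still a power of $K$.

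Generating large perturbations first, and omitting the rest, is the idea behind A* sampling (Maddison et al., 2014) and lazy Gumbel sampling (Mussmann et al., 2017). The shrinking sets in Algorithm 1 are those of nested sampling (Skilling, 2006). Corollary 1 shows that Gaussian perturbations cannot in general be reduced to Gumbel ones. The mechanism in Theorem 1 has an analogue in statistical physics, where quadratic penalties expose energy levels that linear penalties miss (Costeniuc et al., 2005).

Softmax sampling of matchings is polynomial (Jerrum et al., 2004), and much faster permanent approximations are now available (Chen et al., 2026). These results do not control rejection sampling from $T(r)$. For that step we adapt the mountain-climbing paths of Bhatnagar et al. (2008) and Dyer et al. (2017), together with the complementary encoding of Jerrum and Sinclair (1989). Turning an unbiased estimate into a coin is also a known device (Łatuszyński et al., 2011).

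The matroid in Corollary 1 follows the construction of Doron-Arad et al. (2024). Our drug designs are the wrench colorings of Dyer et al. (2004), who proved that they are hard to count approximately. We give a direct reduction, because meTS requires a gap in $\sqrt{\log N}$.

## 6 CONCLUSIONS

Independent Gaussian deviations change the computation behind Thompson sampling from linear optimization to sampling under a linear equation. This is an exact equivalence for patterns with variants. Among the original examples, ad placement remains tractable and constrained drug design does not.

Our results concern computation and leave the regret of meTS unchanged. The polynomial in Theorem 2 has a high degree, and we report no experiments. A practical slate sampler, and the case of long slates with arbitrary position–item effects, remain open.

# Supplementary Materials

## ORGANIZATION

Appendix A collects basic facts. Appendix B proves Theorem 1 and Corollary 1. Appendix C proves Proposition 1 and Theorem 2, and Appendix D proves Theorem 3. An error of $O(\varepsilon)$ always suffices, since $\varepsilon$ can be rescaled.

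## A PRELIMINARIES

We use three standard facts.

**(a)** For an absolute constant $C_0$, the maximum of $N\ge1$ independent standard normals is within $C_0/\sqrt\varepsilon$ of $\sqrt{2\log N}$ with probability at least $1-\varepsilon$. Indeed, its mean is $\sqrt{2\log N}+O(1)$ and its variance is at most one.

**(b)** If $\lambda'\le\lambda$, then $\mathrm{Exp}(\lambda')$ is within $1-\lambda'/\lambda$ of $\mathrm{Exp}(\lambda)$.

**(c)** Consider an efficiently computable, nonzero, nonnegative weight on $\{0,1\}^L$. Suppose that one can sample approximately in proportion to it after any feasible fixing of coordinates. Then its total can be estimated within a factor $1\pm\varepsilon$, with failure probability $\varepsilon$, from $\mathrm{poly}(L,1/\varepsilon)$ samples of inverse-polynomial accuracy (Jerrum et al., 1986).

**Lemma 1 (Stability).** *Consider at most $K$ independent continuous scores $W_a$. Suppose that $W_a=u_a+g_a$ with $g_a\sim\mathcal N(0,1)$ for all $a$ in a set $U$. Let $\varepsilon\le1/2$, $H=\sqrt{2\log(K/\varepsilon)}$, and $\delta=\varepsilon/(H+2)$. Changing each $u_a$, $a\in U$, by at most $\delta$ changes the winner with probability at most $12\varepsilon$.*

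*Proof.* Let $y_a=\max_{a'\ne a}W_{a'}-u_a$, which is independent of $g_a$. If the winner changes, then the old or the new winner is some $a\in U$ with $|g_a-y_a|\le2\delta$. Except with probability $\varepsilon$, all $g_a$ are at most $H$. We claim that for every $y$,

$$\mathbb P(|g_a-y|\le2\delta,\ g_a\le H)\le4e\varepsilon\,\bar\Phi(y).$$

For $y>H+1$, the left side is zero. For $y<0$, it is at most $4\delta\phi(0)$, while $\bar\Phi(y)\ge1/2$. For $0\le y\le H+1$, it is at most $4\delta e^{2\delta y}\phi(y)$, and we use $\phi(y)\le(y+1)\bar\Phi(y)$. This proves the claim.

Finally, $\mathbb E\,\bar\Phi(y_a)$ is the probability that $a$ wins. Summing over $a$ gives $\varepsilon+4e\varepsilon\le12\varepsilon$. ∎

## B EQUIVALENCE WITH LEVEL SAMPLING

We have $K\le\prod_\ell(1+m_\ell)$, so $\log K$ is polynomial in the input length. We use this upper bound in Lemma 1.

### B.1 From Level Sampling to meTS

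**Counting levels.** To test whether a level is empty, run the sampler for its allotted time and check its output.

Suppose that $|k|\le\|c\|_1$, and let $C=2\|c\|_1+1$. Fixing $b_\ell=1$ on a set $P$ and $b_\ell=0$ on a disjoint set $Q$ turns $\mathcal B(c,k)$ into

$$\mathcal B\big(c+C(\mathbf 1_P-\mathbf 1_Q),\ k+C|P|\big).$$

This is again a level. By fact (c), we can therefore estimate the number of actions in any level.

**Rounding.** Sample $\Psi_t$ and the scores of $E$, and divide all scores by $s$. The posterior covariance of $\Psi_t$ is at most $\sigma_\Psi^2I$. By Markov's inequality, $\|v/s\|_\infty\le\rho\sqrt{Ld/\varepsilon}$ except with probability $\varepsilon$, in which case we abort.

Take $\delta$ from Lemma 1, and let $c_\ell$ be the integer nearest to $Mv_\ell/(s\delta)$. Replace the mean of every unplayed action by $(\delta/M)c^\top b_a$. This changes the winner with probability at most $12\varepsilon$. Both $\|c\|_\infty$ and the number $J=2\|c\|_1+1$ of possible levels are polynomial.

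**Removing played actions.** Suppose that a level has $p<t$ played actions and $N$ unplayed ones. Let $\varepsilon'=\varepsilon/(4J)$. Estimate $N+p$ within a factor $1\pm\varepsilon'/t$, and subtract $p$ to obtain $\hat N$.

If $N\ge1$, then $N+p\le tN$, so $|\hat N-N|\le\varepsilon'N$. If $N=0$, then $|\hat N|\le1/4$. We can thus discard exactly the levels with $N=0$, by testing whether $\hat N<1/2$.

**Sampling.** For each remaining level, draw $\xi\sim\mathrm{Exp}(\hat N)$ and use $\Phi^{-1}(e^{-\xi})$ as its largest noise. By fact (b), the total error is $O(\varepsilon)$.

If a played action has the best score, return it. Otherwise, sample a pattern from the winning level, choose its variants uniformly, and reject if the action is in $E$. With an exact sampler, each attempt succeeds with probability at least $1/t$. So $O(t\log(1/\varepsilon))$ attempts of inverse-polynomial accuracy suffice. ∎

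### B.2 From meTS to Level Sampling

Let $\mathcal B(c,k)$ be nonempty. All patterns have $M$ ones, so we may shift $c$ and $k$ to make every $c_\ell\ge1$. All nonempty levels then have an index in $[J]$, where $J=M\|c\|_\infty$. Put

$$W=\prod_\ell(1+m_\ell),\qquad R=J+\sqrt{2\log W}+C_0\sqrt{J/\varepsilon}.$$

Choose a polynomially bounded integer $\Lambda$ such that

$$A:=\sqrt{2\Lambda\log2}>16J^{3/2}R,$$

and an integer $\alpha$ within one of $A/(2\sqrt k)$. Run the first round of meTS on $\mathcal A(\mathcal B,m')$ with

$$m'_\ell=m_\ell2^{\Lambda c_\ell},\qquad\mu_\Psi=-\alpha c,\qquad d=X_1=\sigma_0=1.$$

Return the pattern of its action.

First suppose that $\sigma_\Psi=0$. A nonempty level $j$ has $N_j$ actions, where $2^{\Lambda j}\le N_j\le2^{\Lambda j}W$. Hence

$$A\sqrt j\le\sqrt{2\log N_j}\le A\sqrt j+\sqrt{2\log W}.$$

Every action in this level has mean $-\alpha j$. By fact (a) and a union bound, with probability at least $1-\varepsilon$, the best score in every nonempty level $j$ is within $R$ of

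$$A\sqrt j-\frac{Aj}{2\sqrt k}=\frac{A\sqrt k}{2}-\frac{A(\sqrt j-\sqrt k)^2}{2\sqrt k}.$$

For $j\ne k$, the last fraction is at least $A/(8J^{3/2})>2R$. Thus level $k$ wins.

The best action within level $k$ is uniform in that level. Its pattern has probability proportional to $(m')^b=2^{\Lambda k}m^b$, as required.

To use a nondegenerate prior, take $\delta$ from Lemma 1 for the new instance, and an inverse-polynomial rational $\sigma_\Psi\le\varepsilon\delta/L$. Except with probability $\varepsilon$, we have $\|\Psi_1-\mu_\Psi\|_1\le\delta$. Lemma 1 bounds the additional error by $13\varepsilon$. The new input length and $\rho$ are polynomial, which completes the proof of Theorem 1. ∎

### B.3 Proof of Corollary 1

Take a Boolean formula with $N$ variables, and let $L=4N$ and $M=2N$. Encode variable $i$ by $\{4i-3,4i\}$ if it is true, and by $\{4i-2,4i-1\}$ if it is false. Every assignment becomes an $M$-subset of $[L]$ whose elements sum to $k=\sum_i(8i-3)$.

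Let $\mathcal B$ contain all $M$-subsets except those that have sum $k$ and do not encode a satisfying assignment. Two removed sets have equal sums, so they cannot differ by a single exchange. This is the standard condition for $\mathcal B$ to be the bases of a sparse paving matroid. All smaller sets are independent, so the greedy algorithm solves linear optimization in polynomial time.

Softmax sampling gives pattern $b$ the product weight $\prod_\ell(m_\ell e^{v_\ell})^{b_\ell}$. For any positive product weights on the bases of a rank-$M$ matroid, the down-up walk has spectral gap at least $1/M$ (Anari et al., 2019). A maximum-weight basis has probability at least $2^{-L}$, so the walk started there mixes in polynomial time.

On the other hand, for $c_\ell=\ell$, the level $\mathcal B(c,k)$ consists exactly of the satisfying assignments. By Appendix B.2, an efficient implementation finds one with constant probability whenever one exists. ∎

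## C SLATE PROOFS

### C.1 Proof of Proposition 1

Use the variables $\xi_x$ from Section 3.1. Let $T_1$ be the set of unplayed slates. Let $x^{(i)}$ minimize $\xi_x$ over $T_i$, let $\tau_i$ be this minimum, and put $T_{i+1}=T(D(x^{(i)}))$.

Given the first $i$ minimizers and minima, the variables $\xi_x-\tau_i$ for $x\in T_{i+1}$ are independent $\mathrm{Exp}(1)$, by memorylessness. Thus $(x^{(i)},\tau_i)_i$ has the law generated by Algorithm 1.

Every slate in $T_i\setminus T_{i+1}$ has mean and noise no larger than those of $x^{(i)}$. The best unplayed slate is therefore one of the $x^{(i)}$.

Since $x^{(i)}$ is uniform in $T_i$, we have $\mathbb E|T_{i+1}|\le\frac12\mathbb E|T_i|$. Hence $\mathbb P(T_{i+1}\ne\emptyset)\le K2^{-i}$. ∎

### C.2 Paths Between Slates

For $\beta\ge0$, define

$$\pi_\beta(x)=e^{-\beta D(x)}/Z_\beta,\qquad Z_\beta=\sum_xe^{-\beta D(x)}.$$

We say that items outside a slate are in position $0$, and set $w_0=0$. Two slates are *adjacent* if one is obtained from the other by permuting the positions of at most three items, at most one of which is in position $0$. A slate has at most $6L\binom M2\le3LM^2$ neighbors.

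**Lemma 2.** *Every ordered pair of slates $(x,y)$ is joined by a simple path $\gamma_{xy}$ of at most $M^2$ steps, such that for all $\beta\ge0$ and all slates $z$,*

$$\sum_{(x,y):\,z\in\gamma_{xy}}\pi_\beta(x)\pi_\beta(y)\le9M^2\pi_\beta(z).$$

*Proof.* **Cycles.** For every item that moves, draw an arc from its position in $x$ to its position in $y$. There are at most $2M$ arcs. Each nonzero position has equal in-degree and out-degree, at most one. So the arcs split uniquely into simple cycles, which can meet only at $0$.

We change the cycles from $x$ to $y$ one at a time, in order of their smallest nonzero position. A cycle of length two takes one step.

Consider a cycle of length $m\ge3$. Index its items $\ell_k$ and positions $p_k$ periodically, so that $\ell_k$ is at $p_k$ in $x$ and at $p_{k-1}$ in $y$. Let $I_k$ be the closed interval with endpoints $w_{p_{k-1}}$ and $w_{p_k}$.

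For $i<j<i+m$, define a slate $z(i,j)$ and a companion $z'(i,j)$ by the following positions.

| Items | In $z(i,j)$ | In $z'(i,j)$ |
|---|---|---|
| $\ell_k$ with $i<k<j$ | $p_{k-1}$ | $p_k$ |
| $\ell_k$ with $j<k<i+m$ | $p_k$ | $p_{k-1}$ |
| the pair $\ell_i,\ell_j$ | $\{p_{j-1},p_j\}$ | $\{p_{i-1},p_i\}$ |
| items of earlier cycles | as in $y$ | as in $x$ |
| all other items | as in $x$ | as in $y$ |

If $j-i=1$, order the pair so that $z$ follows $x$ and $z'$ follows $y$ on this cycle. If $j-i=m-1$, do the reverse. In the remaining *interior* cases, give the item with the larger $v_\ell$ the position with the larger weight, in both slates.

Changing $j$ to $j+1$ permutes three items among $p_{j-1},p_j,p_{j+1}$. Changing $i$ to $i-1$ permutes three items among $p_{i-1},p_{j-1},p_j$. In each case the three positions are distinct, so the slates are adjacent.

**Mountain climbing.** Shift the indices so that $w_{p_0}$ is minimal on the cycle. Choose $q\in[m-1]$ such that $w_{p_q}$ is maximal. Consider the rectangle of cells

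$$q+1-m\le i\le0,\qquad1\le j\le q.$$

Call a cell *open* if $I_i\cap I_j\neq\emptyset$. Otherwise, call it *positive* if $I_i$ lies above $I_j$, and *negative* if it lies below.

Consecutive intervals intersect, so a positive and a negative cell never touch, even diagonally. The intervals $I_0$ and $I_1$ contain the minimum, and $I_q$ and $I_{q+1-m}$ contain the maximum. Hence the boundary arc $\{i=0\}\cup\{j=q\}$ has no positive cell. The opposite arc $\{j=1\}\cup\{i=q+1-m\}$ has no negative cell.

No chain of touching non-open cells can therefore join the two arcs. By planar duality, a path of open cells with horizontal and vertical steps joins $(0,1)$ to $(q+1-m,q)$. Along it, $z(i,j)$ changes this cycle from $x$ to $y$ in at most $m^2/4$ steps.

The cycle lengths sum to at most $2M$, so the whole path has at most $M^2$ steps. We erase its loops.

**Weights.** Every slate $z$ on the path has a companion $z'$ with

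$$S(z)+S(z')\ge S(x)+S(y).\tag{2}$$

Between cycles, $z'$ makes the opposite choice to $z$ on every cycle, and equality holds.

At an interior cell, only $\ell_i$ and $\ell_j$ contribute to the difference. Their total weights in $(x,y)$ are the endpoint sums of $I_i$ and $I_j$, respectively. In $(z,z')$, the more valuable item has total weight $\max I_i+\max I_j$. This is at least both endpoint sums, because the intervals intersect. The combined weight of the two items is unchanged, so (2) follows.

**Decoding.** We claim that a given $(z,z')$ arises from at most $9M^2$ pairs $(x,y)$.

At an interior cell, the positions $p_{i-1},p_i,p_{j-1},p_j$ are distinct. Each of $\ell_i,\ell_j$ therefore appears in $z$ or $z'$, which leaves at most $4M^2$ choices for this ordered pair. Given that choice, the table recovers the unordered pair of positions of every item in $(x,y)$. This determines the undirected cycles, their order, and the current cycle. The current cycle has two possible orientations, and $z$ determines the orientations of the others.

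Between cycles, it suffices to specify how many cycles are finished. The total is at most $8M^2+M+1\le9M^2$, as claimed.

By (2), $\pi_\beta(x)\pi_\beta(y)\le\pi_\beta(z)\pi_\beta(z')$. Summing over $z'$ proves the lemma. ∎

### C.3 Proposals and Their Acceptance

**Lemma 3.** *Fix $\beta\geq 0$. After $O(LM^3)$ operations of preprocessing, each draw within $\eta$ of $\pi_\beta$ costs $\mathrm{poly}(M,\log L,\log(1/\eta))$.*

*Proof.* Choose a uniform set $J$ of three positions in $[M]$, and resample their items from $\pi_\beta$ given the other positions. Let $P_J$ be the corresponding conditional expectation. The transition operator is an average of orthogonal projections, so it is reversible and positive semidefinite.

For a function $f$, let $F=\sum_J(f-P_Jf)^2$. The Dirichlet form is $\mathcal E(f)=\mathbb E_{\pi_\beta}F/\binom M3$. Adjacent slates $z,\tilde z$ agree outside some $J$, and hence

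$$(f(z)-f(\tilde z))^2\le2F(z)+2F(\tilde z).$$

Cauchy–Schwarz along the paths and Lemma 2 give

$$\operatorname{Var}_{\pi_\beta}f\le2M^2\sum_{x,y}\pi_\beta(x)\pi_\beta(y)\sum_{z\in\gamma_{xy}}F(z)\le18M^4\,\mathbb E_{\pi_\beta}F\le3M^7\mathcal E(f).$$

Since $\pi_\beta(x^*)\ge1/K$, it suffices to run $O(M^7\log(K/\eta))$ steps from $x^*$.

To perform a step, precompute prefix sums over $\ell$ of $\exp(\beta v_\ell\sum_{j\in J'}w_j)$, for all sets $J'$ of at most three positions. Inclusion–exclusion then gives the total weight of distinct triples of items from any three intervals. Excluding the $M-3$ occupied items costs $O(M)$. Three binary searches sample the new triple in $O(M\log L)$ operations. ∎

With fewer than three positions, one such update of all positions is already an exact draw.

**Lemma 4.** *Let $r>0$ and $B=\{x:D(x)<r\}$. For some integer $0\le k\le\lceil\log K\rceil$,*

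$$|B|\ge\frac{e^kZ_{k/r}}{300LM^4}.$$

*Proof.* If $\pi_0(B)\ge1/2$, take $k=0$. Otherwise, consider $\beta=(\log K)/r$. The slates outside $B$ have total unnormalized weight at most one, while $x^*\in B$ has weight one. By continuity, some $\beta\le(\log K)/r$ satisfies $\pi_\beta(B)=1/2$.

Every path from $B$ to its complement visits a slate outside $B$ that is adjacent to $B$. There are at most $3LM^2|B|$ such slates, and each has probability at most $e^{-\beta r}/Z_\beta$. Lemma 2 yields

$$\tfrac14\le27LM^4|B|\,e^{-\beta r}/Z_\beta.$$

Take $k=\lceil\beta r\rceil$. Then $e^kZ_{k/r}\le e^{1+\beta r}Z_\beta$, and $108e<300$. ∎

### C.4 The Exponential Variable

We first assume exact draws from $\pi_\beta$, and from its conditional laws given $x_1=1,\dots,x_{j-1}=j-1$. These conditional laws have the same form on fewer items and positions.

**Lemma 5.** *There is an estimator $\hat Z>0$ with $\mathbb E\hat Z=Z_\beta$ and $\mathbb E\hat Z^2\le4Z_\beta^2$. With probability at least $1-\eta^2$, it lies in $[Z_\beta/2,2Z_\beta]$ and uses $O(LM^3\log(M/\eta))$ draws.*

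*Proof.* Let $q_j=\pi_\beta(x_j=j\mid x_1=1,\dots,x_{j-1}=j-1)$. Then

$$Z_\beta=1/\pi_\beta(x^*)=\prod_jq_j^{-1}.$$

Under this conditioning, exchanging items $j$ and $x_j$ does not decrease $S$. Each image has at most $L$ preimages, so $q_j\ge1/L$.

Estimate $q_j^{-1}$ by averaging $N$ independent waiting times for the event $x_j=j$. Let $\hat Z$ be the product of these $M$ independent averages. It is unbiased, and its second moment is at most $(1+1/N)^MZ_\beta^2$.

Take $N=\lceil CM^2\log(M/\eta)\rceil$ for a large constant $C$. By Chernoff bounds, all averages have relative error at most $1/(2M)$, except with probability $\eta^2$. This gives both the stated range and the stated number of draws. ∎

**Lemma 6.** *With error $O(\eta)$, one can report that $T(r)$ is empty or make the two draws in Algorithm 1, using $L\cdot\mathrm{poly}(M,t,\log L,\log(1/\eta))$ operations.*

*Proof.* If $r=0$, the set is empty. Otherwise, write $T=T(r)$.

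**Trials.** A *trial at $k$* draws $x\sim\pi_{k/r}$ and accepts it with probability

$$e^{kD(x)/r-k}\,\mathbf 1\{x\in T\}.$$

An accepted slate is uniform on $T$, and the acceptance probability is $a_k=|T|/(e^kZ_{k/r})$. If $T\ne\emptyset$, then $|T|\ge|B|/t$, with $B$ as in Lemma 4. That lemma gives

$$\max_ka_k\ge a_*:=\frac1{300tLM^4}.$$

Run $O(a_*^{-1}\log(K/\eta))$ trials at each $k\le\lceil\log K\rceil$. Report an empty set if none is accepted. Otherwise, choose the $k$ with the most acceptances. If $T\ne\emptyset$, Chernoff bounds show that we obtain a $k$ with $a_k\ge a_*/4$, except with probability $\eta$.

**A coin.** Write $Z=Z_{k/r}$. Apply Lemma 5 once and set $U=4\hat Z$. Except with probability $\eta^2$, we have $2Z\le U\le8Z$. Condition on such a $U$.

To flip the coin, compute a fresh $\hat Z$ and return heads with probability $\min(1,\hat Z/U)$. By Cauchy–Schwarz,

$$\mathbb E(\hat Z-U)_+\le\mathbb E\big[\hat Z\,\mathbf 1\{\hat Z>2Z\}\big]\le2\eta Z.$$

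So the probability $p$ of heads satisfies $(1-2\eta)Z/U\le p\le Z/U$.

**Thinning.** Run a Poisson clock of rate $e^kU$. At each ring, perform a trial at $k$. If the trial accepts, flip the coin. At the first head, return the accepted slate and the clock time.

The slate is uniform on $T$. The time is independent of it and is exponential with rate

$$e^kUa_kp\in\big[(1-2\eta)|T|,\ |T|\big].$$

By fact (b), its law is within $2\eta$ of $\mathrm{Exp}(|T|)$.

**Cost.** Except with probability $O(\eta)$, thinning uses $O(a_*^{-1}\log(1/\eta))$ trials and $O(\log(1/\eta))$ coin flips, and every flip meets the bound in Lemma 5. We abort if a bound is exceeded. The total number of draws is then at most some $Q=L\cdot\mathrm{poly}(M,t,\log L,\log(1/\eta))$.

Finally, replace each exact draw by Lemma 3 with accuracy $\eta/Q$. This adds at most $\eta$ to the error. Preprocessing is needed for only $O(M+\log K)$ laws. ∎

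### C.5 Proof of Theorem 2

At most $M(t-1)$ items have appeared in played slates. The effects of all other items keep their independent priors. Sampling $\Psi_t$ and the scores of $E$, and sorting $v$, therefore costs $O(Ld+L\log L)+\mathrm{poly}(M,d,t)$.

Run Algorithm 1 for at most $I=\lceil\log_2(K/\varepsilon)\rceil$ iterations, using Lemma 6 with $\eta=\varepsilon/I$. By Proposition 1, the total error is $O(\varepsilon)$. Since $\log K\le M\log L$, the cost is as claimed. ∎

## D DRUG DESIGN PROOF

**The case $\sigma_0=0$.** Every vertex of the polytope

$$\{u\in[0,1]^L:u_\ell+u_{\ell'}\le1\text{ on the edges of }G\}$$

has coordinates in $\{0,\frac12,1\}$ (Nemhauser and Trotter, 1974). A best design is therefore $z=2u$ for an optimal vertex $u$, which linear programming finds in polynomial time.

**The reduction.** For $\sigma_0>0$, we reduce from maximum cut. Let $(V,F)$ be a graph with $N\ge2$ vertices, no isolated vertex, and maximum cut size $C^*$. Put $h=\log(3/2)/\log4$, and let $q$ be a positive integer chosen below.

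Build $G$ as follows.

- Replace each vertex $u$ by an independent set, called its *block*, of $n_u=\lceil hq\deg(u)\rceil$ components.
- Replace each edge $uu'$ by $q$ disjoint edges. In each of them, join one endpoint to the whole block of $u$ and the other to the whole block of $u'$.

Then $L\le5q|F|$, and hence $\log K\le L\log3\le6q|F|$.

**Counting designs.** For a design, let $\tau_u$ be the largest dose in the block of $u$. The number of assignments to that block with maximum $\tau_u$ is $(\tau_u+1)^{n_u}-\tau_u^{n_u}$. This lies between $\frac13(\tau_u+1)^{n_u}$ and $(\tau_u+1)^{n_u}$.

Given $\tau_u=i$ and $\tau_{u'}=j$, each of the $q$ edges for $uu'$ has $T_{ij}$ assignments, where

$$(T_{ij})_{i,j=0}^2=\begin{pmatrix}6&5&3\\5&4&2\\3&2&1\end{pmatrix}.$$

Let $f(i,j)=T_{ij}\big((i+1)(j+1)\big)^h$. The number of designs with a given $\tau$ is then within a factor $3^N$ of

$$\prod_{uu'\in F}f(\tau_u,\tau_{u'})^q.$$

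Our choice of $h$ gives

$$f(0,0)=f(1,1)=6,\qquad f(0,1)=6e^\kappa,\qquad\kappa=\tfrac12\log\tfrac{25}{24}>0.$$

Every entry involving dose $2$ is below $6$. Let $C(\tau)$ be the size of the cut defined by $\{u:\tau_u=0\}$. The product is thus at most $6^{q|F|}e^{\kappa qC(\tau)}$, with equality when $\tau\in\{0,1\}^V$.

Call a design *bad* if $C(\tau)<C^*$, and let $K_{\rm bad}$ count the bad designs. The zero design is bad, so $K_{\rm bad}\ge1$. We have

$$K\ge3^{-N}6^{q|F|}e^{\kappa qC^*},\qquad K_{\rm bad}\le9^N6^{q|F|}e^{\kappa q(C^*-1)}.$$

For $q\ge2N\log(27)/\kappa$, it follows that $\log(K/K_{\rm bad})\ge\kappa q/2$. Therefore

$$\sqrt{2\log K}-\sqrt{2\log K_{\rm bad}}\ \ge\ \frac{\log(K/K_{\rm bad})}{\sqrt{2\log K}}\ \ge\ \frac\kappa7\sqrt{\frac q{|F|}}.\tag{3}$$

**The action of meTS.** In the first round, every mean in (1) has absolute value at most $\|\Psi_1\|_1/L$. By Markov's inequality, this is at most $100\sigma_\Psi$ with probability at least $0.99$.

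Apply fact (a) with $\varepsilon=0.01$, once to all designs and once to the bad ones. By (3), with probability at least $0.97$, the best score exceeds the best bad score by at least

$$\sigma_0\Big(\frac\kappa7\sqrt{\frac q{|F|}}-20C_0\Big)-200\sigma_\Psi.$$

This is positive for $q=C_1N^2$, where the integer $C_1$ depends only on $\sigma_\Psi/\sigma_0$. So $G$ has polynomial size, and the action of meTS encodes a maximum cut with probability at least $0.97$.

A $\frac12$-implementation does so with probability at least $0.47$. The size of the returned cut can be checked deterministically, which gives $\mathsf{NP}=\mathsf{RP}$. ∎
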